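# Noisy Bayesian optimization with expected improvement converges without a prior assumption on the objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for expected improvement (EI) usually require the objective to agree with the Gaussian process (GP) model, either as a sample path or as an element of its reproducing kernel Hilbert space (RKHS). We remove this requirement for the standard noisy algorithm, whose incumbent is the best observation, for every Matérn smoothness $\nu$ and every dimension $d$. First, one finite initial grid serves all continuous objectives with a given bound on $|f|$: with high probability, the posterior mean converges uniformly on a prescribed inner box. Second, for Hölder objectives of order $\alpha\le\nu$, the simple regret on that box is $\mathcal O(t^{-\alpha/(2\nu+d)}\sqrt{\log t})$, which is minimax optimal up to the logarithm when $\alpha=\nu$. Third, if $\nu>1/2$, every Lipschitz objective is optimized at a polynomial rate on the whole domain. On an interval with half-integer $\nu$, neither the grid nor the inner box is needed.

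## 1. Introduction

Bayesian optimization seeks the minimum $f^*$ of a black-box function $f$ on $C=[0,1]^d$. It fits a GP to the observations and chooses each new sample by maximizing an acquisition function. With EI as the acquisition function [9], we call the method GP-EI. The kernel is usually chosen for convenience, so it is important to know what the method does when the model is wrong.

Most of the theory assumes that the model is right. Without noise, Vazquez and Bect [15] proved convergence on the RKHS and on almost every sample path, and Bull [3] obtained rates on the RKHS. Wang, Wang, Chiang and Petra [16] treated noisy observations of a Lipschitz sample path, with the best observation $y_t^+$ as incumbent. They bounded $y_t^+-f^*$ by $t^{-\nu/(2\nu+d)}$, up to logarithms. Under Gaussian noise, however, $y_t^+\to-\infty$ for every sampling rule, so this bound does not identify a good point. Later work compares incumbents under the GP prior [17] or changes the incumbent and adds replication [18].

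Much less is known for general objectives. Vazquez and Bect asked whether noise-free EI converges for every continuous function. It does for a Brownian prior on an interval [11], and it does not for the squared exponential kernel [20]. With noise, the usual confidence bounds multiply a misspecification error by the square root of the information gain [2]; see [10] for linear models. For Matérn kernels and Hölder objectives, the resulting bound vanishes only if $\alpha$ and $\nu$ both exceed $d/2$ (Remark 4.4). This excludes Lipschitz objectives as soon as $d\ge2$. One can also alter the algorithm so that it is forced to fill the domain [19].

We analyze the algorithm of [16] without altering it, and we measure the true value of $f$ at a recommended point. There are three contributions.

First, GP-EI keeps exploring for every bounded objective. Started from a fine enough grid, it samples each region of an inner box in proportion to its volume, and it converges there for every continuous $f$ (Theorem 4.1). The grid does not depend on the horizon or on the modulus of continuity of $f$. It can therefore miss the global minimum entirely.

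Second, the rate is minimax optimal, up to a logarithm, on the Hölder class of order $\nu$ (Corollary 4.3). That class requires $d/2$ fewer derivatives than the RKHS.

Third, we reach minimizers on the boundary when $\alpha,\nu>1/2$, a condition independent of the dimension (Theorem 4.6). For $d=1$ and half-integer $\nu$, we prove almost sure convergence for every continuous objective from every initial design (Theorem 4.7).

The proof uses the fall of $y_t^+$. A low incumbent makes EI choose points of large variance, provided the posterior mean stays bounded. An even design in turn keeps the mean bounded. The main difficulty is that the mean is uncontrolled near the boundary, and this loss of control could spread inward. Section 4.1 shows that it spreads only a summable distance.

Section 2 describes the algorithm and the background results. Section 3 proves properties of EI and of the posterior. Section 4 contains the convergence analysis, and Section 5 concludes.

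## 2. Bayesian optimization and expected improvement

### 2.1. Gaussian process

The model is a centered GP with a Matérn kernel $k$ of smoothness $\nu>0$, with $k(x,x)=1$. Put $s=\nu+d/2$. The RKHS of $k$ on $\mathbb R^d$ is $H=H^s(\mathbb R^d)$, with
$$\|u\|^2=c_k\int(\kappa^2+|\xi|^2)^s|\hat u(\xi)|^2\,d\xi$$
for constants $c_k,\kappa>0$. Let $\mathcal L=c_k(\kappa^2-\Delta)^s$, so that $\langle g,v\rangle=\int(\mathcal Lg)v$ for Schwartz functions $g$.

We observe $y_i=f(x_i)+\epsilon_i$ with noise variance $\sigma^2$. Define
$$\mathcal E_t(u,v)=\langle u,v\rangle+\sigma^{-2}\sum_{i\le t}u(x_i)v(x_i),\qquad \mathcal E_t(u)=\mathcal E_t(u,u).$$
The posterior covariance $k_t$ is the reproducing kernel of $(H,\mathcal E_t)$. The posterior standard deviation and mean satisfy
$$\sigma_t(x)=\sup_{\mathcal E_t(u)\le1}|u(x)|,\qquad \mathcal E_t(\mu_t,v)=\sigma^{-2}\sum_{i\le t}y_iv(x_i)\quad(v\in H).\tag{2.1}$$
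It follows that, for $g,v\in H$,
$$\mathcal E_t(\mu_t)\le\sigma^{-2}\sum_{i\le t}y_i^2,\qquad \mathcal E_t(\mu_t-g,v)=\sigma^{-2}\sum_{i\le t}(y_i-g(x_i))v(x_i)-\langle g,v\rangle.\tag{2.2}$$
These identities are algebraic and require no assumption on $f$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $k,d,\sigma$. Those in $\mathcal O(\cdot)$ may also depend on $f$.

### 2.2. Expected improvement

Let $y_t^+=\min_{i\le t}y_i$. With $\Phi$ and $\phi$ the standard normal distribution function and density,
$$EI_t(x)=\sigma_t(x)\,\tau\!\left(\frac{y_t^+-\mu_t(x)}{\sigma_t(x)}\right),\qquad \tau(z)=z\Phi(z)+\phi(z).\tag{2.3}$$
The function $\tau$ is positive and increasing.

**Algorithm 1 (GP-EI).** Observe $f$ at $T_0$ initial points. For each $t\ge T_0$, choose $x_{t+1}\in\operatorname{argmax}_C EI_t$ by any measurable rule, observe $y_{t+1}$, and update the posterior.

A *grid* is an initial design consisting of the centers of $T_0$ equal cubes that tile $C$.

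### 2.3. Additional background

**Assumption 2.1.** The objective is a fixed Borel function with $|f|\le M$. The $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

Write $K_t$ for the kernel matrix of the samples and $\Gamma_t=\log\det(I+\sigma^{-2}K_t)$.

**Lemma 2.2.** The following hold for any points and any real data.

(a) For any centered GP prior with variance at most one, $\sum_{i\le t}\mu_{i-1}(x_i)^2\lesssim\sum_{i\le t}y_i^2$.

(b) For the Matérn prior, $\sum_{i\le t}\sigma_{i-1}^2(x_i)\lesssim\Gamma_t\lesssim t^{d/(2s)}$.

*Proof.* Cholesky factorization gives
$$\sum_{i\le t}\frac{(y_i-\mu_{i-1}(x_i))^2}{\sigma^2+\sigma_{i-1}^2(x_i)}=y^T(K_t+\sigma^2I)^{-1}y\le\sigma^{-2}\sum_{i\le t}y_i^2,$$
which implies (a). It also gives $\Gamma_t=\sum_{i\le t}\log(1+\sigma^{-2}\sigma_{i-1}^2(x_i))$, and hence the first inequality in (b), as in [14].

Multiplying by a cutoff and periodizing maps $H$ boundedly into the $2$-periodic Sobolev space of order $s$, without changing values on $C$. Thus $K_t$ is dominated by a constant times the kernel matrix of
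$$\sum_{l\in\mathbb Z^d}(1+|l|^2)^{-s}e^{\mathrm i\pi l\cdot(x-x')}.$$
Hadamard's inequality in the Fourier coordinates gives $\Gamma_t\le\sum_l\log(1+ct(1+|l|^2)^{-s})\lesssim t^{d/(2s)}$. ∎

A random set $S$ of indices is *predictable* if the first $i-1$ observations determine whether $i\in S$. Write $S(t)=S\cap[1,t]$.

**Lemma 2.3.** Let $S$ be predictable and $a>0$. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-a}$.

(a) $\sum_{i\in S(t)}\epsilon_i^2\le\sigma^2(2|S(t)|+4a)$.

(b) Let $H'$ be a fixed separable RKHS whose domain contains the points indexed by $S$, and let $K'$ be its kernel matrix on $S(t)$. For all $u\in H'$,
$$\Big|\sigma^{-2}\sum_{i\in S(t)}\epsilon_iu(x_i)\Big|^2\le\big(\log\det(I+\sigma^{-2}K')+2a\big)\Big(\|u\|_{H'}^2+\sigma^{-2}\sum_{i\in S(t)}u(x_i)^2\Big).$$

Part (a) follows from Ville's inequality and $\mathbb E\,e^{\epsilon_i^2/(4\sigma^2)}\le e^{1/2}$. Part (b) is the self-normalized inequality of [1, Chapter 3].

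We measure the roughness of $f$ by
$$\omega_f(b)=\inf_g\Big\{\sup_C|f-g|+b^s\|g\|+b^{2s}\|\mathcal Lg\|_\infty\Big\},$$
where $g$ ranges over the Schwartz functions. This is nondecreasing in $b$, and $\omega_f(\lambda b)\le\lambda^{2s}\omega_f(b)$ for $\lambda\ge1$.

**Lemma 2.4.** If $f$ is continuous, then $\omega_f(b)\to0$ as $b\to0$. If $f$ is Hölder of order $\alpha\le\nu$, then $\omega_f(b)=\mathcal O(b^\alpha)$. For integer $\alpha$, this hypothesis means that the derivatives of order $\alpha-1$ are Lipschitz.

*Proof.* The first claim follows by uniform approximation. For the second, extend $f$ to a compactly supported Hölder function. Its Littlewood–Paley block at frequency $2^l$ has $L^2$ and $L^\infty$ norms $\mathcal O(2^{-l\alpha})$. Let $g$ be the sum of the blocks with $2^l\le1/b$, and use Bernstein's inequality and $\alpha<s$. ∎

## 3. Preliminary results

### 3.1. EI with a low incumbent

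**Lemma 3.1.** Suppose $y_t^+\le-L<0$ and $|\mu_t(x_{t+1})|\le L/2$. Then every $x\in C$ with $\mu_t(x)\le L/2$ satisfies $\sigma_t(x)\le3\sigma_t(x_{t+1})$.

*Proof.* The hypotheses give $\mu_t(x)-y_t^+\le3(\mu_t(x_{t+1})-y_t^+)$, and the right side is positive. If $\sigma_t(x)>3\sigma_t(x_{t+1})$, both factors in (2.3) are larger at $x$ than at $x_{t+1}$. This contradicts the choice of $x_{t+1}$. ∎

### 3.2. Sample counts and posterior variance

A *cell* of level $j\ge0$ is a dyadic cube in $\mathbb R^d$ of side $b=2^{-j}$. A sample on a common face is assigned to one adjacent cell inside $C$, consistently across levels. Put $m=b^{-2\nu}$.

Let $|u|_Q$ be the top-order seminorm of $H^s(Q)$, in the Slobodeckij sense if $s$ is not an integer. Define
$$\|u\|_Q^2=b^{-2s}\|u\|_{L^2(Q)}^2+|u|_Q^2,\qquad \mathcal E_{t,Q}(u)=|u|_Q^2+\sigma^{-2}\sum_{i\le t,\ x_i\in Q}|u(x_i)|^2.$$
Summing over one level gives $\sum_Q\mathcal E_{t,Q}(u)\lesssim\mathcal E_t(u)$. After rescaling $Q$ to the unit cube, $b^\nu\|\cdot\|_Q$ is equivalent to the $H^s$ norm. With $\theta=\min\{\nu,1\}/2$, Sobolev embedding therefore gives, for $x,x'\in Q$,
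$$|u(x)|\lesssim b^\nu\|u\|_Q,\qquad |u(x)-u(x')|\lesssim b^\nu(|x-x'|/b)^\theta\|u\|_Q.\tag{3.1}$$

Fix a large power of two $R$. A cell is *full* if each of its $R^d$ equal subcubes contains at least $m$ samples. Part (c) below is a sampling inequality of the kind proved in [12].

**Lemma 3.2.** For a suitable $R$ and a constant $c_0>0$, the following hold at every time $t$.

(a) If a cell $Q\subset C$ contains $N$ samples, its center $x$ satisfies $\sigma_t(x)^{-2}\lesssim m+N$.

(b) If $\sigma_t\le c_0b^\nu$ on a cell $Q\subset C$, then $Q$ is full.

(c) If $Q$ is full, then $\|u\|_Q^2\lesssim\mathcal E_{t,Q}(u)$ for all $u\in H$. In particular, $\sigma_t\lesssim b^\nu$ on $Q$.

(d) On a subcube of side $\eta b$ of a full cell, containing $N\ge1$ samples, $\sigma_t\lesssim N^{-1/2}+\eta^\theta b^\nu$.

*Proof.* For (a), test (2.1) with a smooth bump of height one supported inside $Q$. Applying (a) to the $R^d$ subcubes gives (b), with $c_0$ depending on $R$.

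If $Q$ is full, each subcube contains a sample at which $|u|\le\sigma b^\nu\mathcal E_{t,Q}(u)^{1/2}$. By (3.1),
$$\|u\|_Q\le b^{-\nu}\sup_Q|u|+|u|_Q\lesssim\mathcal E_{t,Q}(u)^{1/2}+R^{-\theta}\|u\|_Q,$$
with a constant independent of $R$. Taking $R$ large proves (c).

For (d), some sample in the subcube has $|u|\le\sigma N^{-1/2}\mathcal E_t(u)^{1/2}$. Now use (3.1), (c) and (2.1). ∎

### 3.3. Localization of the posterior

Let $U$ be a union of cells of side $b$ that are full at time $t$. For the analysis only, we add a penalty outside $U$:
$$\widetilde{\mathcal E}_t(u)=\mathcal E_t(u)+b^{-2s}\int_{\mathbb R^d\setminus U}|u|^2.\tag{3.2}$$
This is the posterior form of another centered GP prior, whose variance is at most one. Put
$$e_Q(u)^2=\|u\|_Q^2+\sigma^{-2}\sum_{i\le t,\ x_i\in Q}|u(x_i)|^2.$$
Fix a non-integer $p\in(2s-\nu,2s)$, and note that $p>d/2$. Define
$$D(b)=b^{(\nu+p-2s)/p}.$$
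The exponent lies in $(0,1)$.

**Lemma 3.3.** Let $w$ represent evaluation at a point $x$ in $(H,\widetilde{\mathcal E}_t)$. Summing over cells of side $b$ in $\mathbb R^d$,
$$\sum_Qe_Q(w)\lesssim b^\nu,\qquad \Big(\sum_{\operatorname{dist}(x,Q)\ge D(b)/2}e_Q(w)^2\Big)^{1/2}\lesssim b^{2s}.$$

The lemma requires no upper bound on the sample counts. Its proof deduces decay from smoothness under modulation, an idea from Combes and Thomas [4], Jaffard [8], and Gröchenig and Klotz [6]. Related bounds for interpolation on quasi-uniform designs appear in [7].

*Proof.* Work with complex functions and translate so that $x=0$. By Lemma 3.2(c) and the penalty,
$$\sum_Qe_Q(u)^2+\int b^{-2s}(1+|b\xi|^2)^s|\hat u(\xi)|^2\,d\xi\lesssim\widetilde{\mathcal E}_t(u).\tag{3.3}$$
With (3.1), this gives $\widetilde{\mathcal E}_t(w)\lesssim b^{2\nu}$.

For $|\vartheta|\le1$, put $\chi_\vartheta(y)=e^{\mathrm i\vartheta\cdot y/b}$. Define an operator $B_\vartheta$ on $(H,\widetilde{\mathcal E}_t)$ by
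$$\widetilde{\mathcal E}_t(B_\vartheta u,v)=\widetilde{\mathcal E}_t(\chi_{-\vartheta}u,\chi_{-\vartheta}v).$$
Modulation leaves the sample term and the penalty unchanged. It replaces the Fourier weight by
$$c_kb^{-2s}\big(b^2\kappa^2+|b\xi-\vartheta|^2\big)^s.$$
The function $|\cdot|^{2s}$ on $\mathbb R^{d+1}$ is homogeneous and locally $C^p$. Hence this weight has $C^p$ norm $\lesssim b^{-2s}(1+|b\xi|^2)^s$ as a function of $\vartheta$. By (3.3), the map $\vartheta\mapsto B_\vartheta$ has $C^p$ norm $\lesssim1$ in operator norm.

In particular, multiplication by $\chi_\vartheta$ and by $\chi_{-\vartheta}$ is uniformly bounded, so $B_\vartheta\gtrsim I$. The identity $\partial B^{-1}=-B^{-1}(\partial B)B^{-1}$ then shows that $\vartheta\mapsto B_\vartheta^{-1}$ also has $C^p$ norm $\lesssim1$.

Since $\chi_\vartheta(0)=1$, the reproducing property gives $\chi_\vartheta w=B_\vartheta^{-1}w$. Taking a finite difference of order $q=\lceil p\rceil$ yields
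$$\widetilde{\mathcal E}_t\big((\chi_\vartheta-1)^qw\big)\lesssim b^{2\nu}|\vartheta|^{2p}\qquad(|\vartheta|\le1/q).$$

Let $r\ge qb$ and $r\le\operatorname{dist}(0,Q)<2r$. Some coordinate satisfies $r/\sqrt d\le|y_l|\le3r$ throughout $Q$. Take $\vartheta$ of length $b/r$ in that direction. Then $(\chi_\vartheta-1)^{-q}$ and its derivatives are bounded on $Q$ after rescaling to the unit cube. Therefore $e_Q(w)\lesssim e_Q((\chi_\vartheta-1)^qw)$. Summing over the $d$ directions and using (3.3),
$$\sum_{r\le\operatorname{dist}(0,Q)<2r}e_Q(w)^2\lesssim b^{2\nu}(b/r)^{2p}.$$

This shell has $\lesssim(r/b)^d$ cells, and only $\lesssim1$ cells lie within distance $qb$. The Cauchy–Schwarz inequality and summation over dyadic shells prove the first bound. The second follows from $b^\nu(b/D(b))^p=b^{2s}$. ∎

## 4. Convergence analysis for GP-EI

Write $C_\rho=[\rho,1-\rho]^d$. Our main result is the following.

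**Theorem 4.1.** Let $\nu>0$, $d\ge1$, $M>0$, $\delta\in(0,1)$ and $\rho\in(0,1/2)$. There is a number $T_*$, depending only on $k,d,\sigma,M,\delta,\rho$, with the following property. Start GP-EI from a grid of $T_0\ge T_*$ points. For every objective satisfying Assumption 2.1, with probability at least $1-\delta$, for all $t\ge T_0$,
$$\sup_{C_\rho}\sigma_t\lesssim t^{-\frac{\nu}{2\nu+d}},\qquad \sup_{C_\rho}|\mu_t-f|\lesssim\omega_f\big(t^{-\frac1{2\nu+d}}\big)+t^{-\frac{\nu}{2\nu+d}}\sqrt{\log t}.$$

Section 4.1 controls the design, and Section 4.2 completes the proof. Sections 4.3 and 4.4 treat the boundary and the interval.

### 4.1. Exploration for every bounded objective

We may assume $\rho\le1/(4d)$. The proof fixes three large constants $\Lambda_0$, $K$ and $c_L$, in that order. They depend only on $k,d,\sigma$. Put
$$Y=M+\sigma,\qquad L=c_LY.$$
Choose $J$ so that $\Lambda=T_02^{-2sJ}\in[\Lambda_0,4^s\Lambda_0)$. For $j\ge J$, let
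$$b_j=2^{-j},\quad m_j=b_j^{-2\nu},\quad t_j=\lceil\Lambda b_j^{-2s}\rceil,\quad D_j=D(b_j),\quad n_j=\lceil\log t_{j+1}\rceil.$$
Thus $t_J=T_0$. Define shrinking boxes by
$$\rho_J=0,\qquad \rho_{j+1}=\rho_j+(n_j+2)D_j,\qquad \Omega_j=C_{\rho_j}.$$
The $D_j$ decay geometrically and $n_j\lesssim j$. For large $T_0$, we therefore have $\rho_j\le\rho/2$ for all $j$, so each $\Omega_j$ has volume at least $3/4$. We may also assume $t_{j+1}\ge2t_j$, $m_j\ge2$ and $D_j\ge2\sqrt d\,b_j$.

*Stage $j$* consists of the steps $t_j<i\le t_{j+1}$. A step is *regular* if $|\mu_{i-1}(x_i)|\le L/2$, and *irregular* otherwise. Within stage $j$, put $A_l=C_{\rho_j+lD_j}$ and define two families of predictable sets:

- $S_l$ consists of the irregular steps of the stage with $x_i\in A_l$.
- For a level-$j$ cell $Q\subset C$, $G_Q$ consists of the indices with $x_i\in Q$ that are either at most $t_j$ or regular steps of the stage.

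Let $\mathcal A$ be the event on which the following hold.

1. $y_{T_0}^+\le-L$.
2. For each $j\ge J$, Lemma 2.3(a) holds with $a=m_j$ for the set of all indices, for $S_0,\dots,S_{n_j}$, and for every $G_Q$.
3. Lemma 2.3(b) holds for $H$ and the set of all indices, with $a=b_J^{-d}$.
4. For each $j\ge J$ and level-$j$ cell $Q\subset C$, Lemma 2.3(b) holds for $(H^s(Q),\|\cdot\|_Q)$ and $\{i:x_i\in Q\}$, with $a=(d+1)j$.

The first condition fails with probability at most $\Phi((M+L)/\sigma)^{T_0}$. A union bound handles the others. Hence $\mathbb P(\mathcal A)\to1$ as $T_0\to\infty$, uniformly in $f$. We take $T_*$ so that $\mathbb P(\mathcal A)\ge1-\delta$. On $\mathcal A$, each set $S$ in condition 2 satisfies
$$\sum_{i\in S(t)}y_i^2\le8Y^2(|S(t)|+m_j).\tag{4.1}$$

**Proposition 4.2.** On $\mathcal A$, the following hold for every $j\ge J$.

(a) At time $t_j$, every level-$j$ cell of $C$ meeting $\Omega_j$ is full and has at most $Km_j$ samples.

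(b) At time $t_{j+1}$, every level-$j$ cell meeting $\Omega_{j+1}$ has at most $Km_{j+1}$ samples.

(c) At some time $t'\in[t_j,t_{j+1})$, every level-$(j+1)$ cell of $C$ on which $\mu_{t'}\le L/2$ is full. These include all cells meeting $\Omega_{j+1}$.

*Proof.* The grid satisfies (a) for $j=J$ if $\Lambda_0\ge2R^d$, $K\ge2\cdot4^s\Lambda_0$, and $T_0$ is large. Statements (b) and (c) imply (a) for $j+1$. It remains to derive them from (a). We drop the subscript $j$ from $b,m,D,n$.

**Step 1: some regular step has small variance.** By Lemma 2.2(a) and (4.1), the stage has $\lesssim t_j/c_L^2$ irregular steps. For large $c_L$, it thus has at least $t_j/2$ regular steps. By Lemma 2.2(b), one of them, say $t'+1$, satisfies
$$\sigma_{t'}^2(x_{t'+1})\lesssim t_j^{-\nu/s}\le\Lambda_0^{-\nu/s}b^{2\nu}.$$
The constant here is independent of $\Lambda_0$. Fix $\Lambda_0$ so that
$$3\sigma_{t'}(x_{t'+1})\le c_0b_{j+1}^\nu.\tag{4.2}$$

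**Step 2: regular steps do not accumulate in a full cell.** Let $t_j\le t<t_{j+1}$. By (3.1) and Lemma 3.2(c), a full cell on which $\sup|\mu_t|>L/2$ has $\mathcal E_{t,Q}(\mu_t)\gtrsim L^2m$. On the other hand, (2.2) and (4.1) give
$$\mathcal E_t(\mu_t)\lesssim Y^2b^{-2s}=Y^2mb^{-d}.\tag{4.3}$$
For large $c_L$, there are fewer than $b^{-d}/4$ such cells. Also, fewer than $b^{-d}/4$ cells have more than $4tb^d$ samples.

At least $3b^{-d}/4$ cells are full, so some full cell has neither property. Since $tb^d\lesssim m$, Lemma 3.2(a) gives $\sigma_t\gtrsim b^\nu$ at its center. By Lemma 3.1, every regular step of the stage therefore has
$$\sigma_t(x_{t+1})\gtrsim b^\nu.$$

Divide a cell that is full at time $t_j$ into subcubes of side $\eta b$, with $\eta$ a small constant. By Lemma 3.2(d), a subcube can receive a regular step only while it holds $\lesssim m$ samples. Thus the cell receives at most $c_1m$ regular steps during the stage, where $c_1$ is independent of $K$ and $c_L$. Fix $K$ so that also $K+c_1\le4^\nu K$.

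**Step 3: only nearby irregular steps can make the mean large.** Let $U$ be the union of the level-$j$ cells of $C$ meeting $\Omega_j$. Take $t_j\le t<t_{j+1}$, $0\le l\le n$ and $x\in A_{l+1}$. With $w$ as in Lemma 3.3, (2.1) gives
$$\mu_t(x)=\widetilde{\mathcal E}_t(\mu_t,w)=\sigma^{-2}\sum_{i\le t}y_iw(x_i)+b^{-2s}\int_{\mathbb R^d\setminus U}\mu_tw.$$
Every cell meeting the complement of $A_l$ is at distance at least $D/2$ from $x$. We bound three parts of this expression by Lemma 3.3 and the Cauchy–Schwarz inequality.

- By (4.3), the integral term is $\lesssim b^{-s}\|\mu_t\|_{L^2}\,b^{2s}\lesssim Y$.
- The samples outside $A_l$ contribute $\lesssim Y\sqrt t\,b^{2s}\lesssim Y$.
- The samples in $A_l$ with index outside $S_l$ belong to sets $G_Q$ of size at most $(K+c_1)m$. By (4.1), they contribute $\lesssim Y\sqrt m\sum_Qe_Q(w)\lesssim Y$.

Consequently, for a constant $c_2$ independent of $c_L$,
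$$|\mu_t(x)-\mu_t^{(l)}(x)|\le c_2Y,\qquad \mu_t^{(l)}(x):=\sigma^{-2}\sum_{i\in S_l(t)}y_iw(x_i).\tag{4.4}$$

**Step 4: irregular steps die out toward the interior.** The function $\mu_t^{(l)}$ is the posterior mean under the penalized prior (3.2), for the same points and the data $y_i\mathbf 1\{i\in S_l\}$. This prior is fixed throughout the stage.

If $c_L\ge4c_2$, then (4.4) gives $|\mu_{i-1}^{(l)}(x_i)|\ge L/4$ for each $i\in S_{l+1}$. Lemma 2.2(a) and (4.1) now give
$$L^2|S_{l+1}|\lesssim\sum_{i\in S_l}y_i^2\lesssim Y^2(|S_l|+m).$$
For large $c_L$, this reads $|S_{l+1}|\le(|S_l|+m)/4$. Iterating,
$$|S_n|\le4^{-n}t_{j+1}+m/3\le m.$$

By (4.1) and Lemma 3.3, $|\mu_t^{(n)}|\lesssim Y\sqrt m\,b^\nu=Y$. Enlarging $c_L$ once more, (4.4) yields
$$|\mu_t|\le L/2\quad\text{on }A_{n+1},\qquad t_j\le t<t_{j+1}.\tag{4.5}$$

Every level-$j$ cell meeting $\Omega_{j+1}=A_{n+2}$ lies in $A_{n+1}$, so it receives only regular steps. It ends the stage with at most $(K+c_1)m\le Km_{j+1}$ samples, which proves (b). Statement (c) follows from (4.2), (4.5), Lemma 3.1 and Lemma 3.2(b). ∎

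### 4.2. Convergence rates

*Proof of Theorem 4.1.* Work on $\mathcal A$. Let $t_j\le t<t_{j+1}$, so that $b=b_j\asymp t^{-1/(2s)}$. The variance bound follows from Proposition 4.2(a) and Lemma 3.2(c).

Put $\varepsilon=\omega_f(b)+b^\nu$, and choose a Schwartz function $g$ with
$$\sup_C|f-g|+b^s\|g\|+b^{2s}\|\mathcal Lg\|_\infty\le\varepsilon.$$
By (2.2), condition 3 and Lemma 2.2(b),
$$\mathcal E_t(\mu_t-g)^{1/2}\le\|g\|+\sigma^{-1}\varepsilon\sqrt t+(\Gamma_t+2b_J^{-d})^{1/2}\lesssim\varepsilon b^{-s}.\tag{4.6}$$

Let $x\in C_\rho$, with $U$ and $w$ as in Step 3. Then
$$\mu_t(x)-g(x)=\sigma^{-2}\sum_{i\le t}(y_i-g(x_i))w(x_i)-\int(\mathcal Lg)w+b^{-2s}\int_{\mathbb R^d\setminus U}(\mu_t-g)w.$$
Cells that do not meet $\Omega_{j+1}$ are at distance at least $\rho/2\ge D_j$ from $x$. By (4.6) and Lemma 3.3, the last term is $\lesssim\varepsilon$. So is the middle term, because
$$\|w\|_{L^1}\le b^{s+d/2}\sum_Qe_Q(w)\lesssim b^{2s}.$$

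For the first term, consider a cell $Q\subset C$ with $N_Q$ samples. By (3.1), the kernel of $(H^s(Q),\|\cdot\|_Q)$ has diagonal $\lesssim b^{2\nu}$. The log-determinant in condition 4 is thus $\lesssim N_Qb^{2\nu}$. The contribution of $Q$ is
$$\lesssim\Big(\varepsilon\sqrt{N_Q}+\sqrt{N_Qb^{2\nu}+j}\Big)e_Q(w)\lesssim\big(\varepsilon+b^\nu\sqrt j\big)(N_Q+m_j)^{1/2}e_Q(w).$$
Use Proposition 4.2(b) on the cells meeting $\Omega_{j+1}$ and the Cauchy–Schwarz inequality on the rest. Lemma 3.3 gives
$$\sum_{Q\subset C}(N_Q+m_j)^{1/2}e_Q(w)\lesssim\sqrt{m_j}\,b^\nu+(t+b^{-2s})^{1/2}b^{2s}\lesssim1.$$
Hence $|\mu_t(x)-f(x)|\lesssim\omega_f(b)+b^\nu\sqrt j$. Since $j\lesssim\log t$, the theorem follows. ∎

**Corollary 4.3.** In the setting of Theorem 4.1, let $\hat x_t$ minimize $\mu_t$ over $C_\rho$. For every continuous $f$ with $|f|\le M$, with probability at least $1-\delta$,
$$f(\hat x_t)\to\min_{C_\rho}f.$$
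If $f$ is Hölder of order $\alpha\le\nu$, then on the same event
$$f(\hat x_t)-\min_{C_\rho}f=\mathcal O\Big(t^{-\frac{\alpha}{2\nu+d}}+t^{-\frac{\nu}{2\nu+d}}\sqrt{\log t}\Big).$$

*Proof.* The regret is at most $2\sup_{C_\rho}|\mu_t-f|$. Apply Lemma 2.4. ∎

For $\alpha=\nu$, no algorithm has a better worst-case exponent [13].

**Remark 4.4.** The usual argument stops at (4.6), which gives $|\mu_t-g|\lesssim\varepsilon b^{-s}\sigma_t$. Even for an ideal design, the right side has order $\varepsilon b^{-d/2}$. This is the source of the condition $\alpha,\nu>d/2$ in the introduction. Theorem 4.1 removes the factor $b^{-d/2}$ on the design that EI itself produces.

### 4.3. Minimizers on the boundary

Near the boundary, we recommend a point using averages of the observations. Among the sampled cells of level $\lfloor(\log_2t)/(2s)\rfloor$, choose one minimizing
$$\bar y_Q+\frac{\log t}{\sqrt{N_Q}},$$
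where $\bar y_Q$ is the mean of its $N_Q$ observations. Let $\tilde x_t$ be its center, and let $\varpi$ be the modulus of continuity of $f$.

**Lemma 4.5.** Let $f$ be continuous and $h_t\ge t^{-1/(2s)}$. Suppose that, for all large $t$, a full cell of side $\asymp t^{-1/(2s)}$ lies within distance $\mathcal O(h_t)$ of a global minimizer. Then, outside a null event,
$$f(\tilde x_t)-f^*=\mathcal O\big(\varpi(h_t)+t^{-\nu/(2s)}\log t\big).$$

*Proof.* The noises at successive visits to a fixed cell are independent Gaussians. A union bound over cells and counts, followed by the Borel–Cantelli lemma, shows that eventually every cell in the comparison has mean noise at most $\log t/\sqrt{N_Q}$ in absolute value. One of the cells overlapping the given full cell has $N_Q\gtrsim t^{\nu/s}$. Comparing the selected cell with this one proves the bound. ∎

**Theorem 4.6.** In the setting of Theorem 4.1, suppose $\nu>1/2$ and $f$ is Hölder of order $\alpha\in(1/2,1]$. Put $\beta=\min\{\alpha,\nu\}$ and
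$$\gamma=\min\Big\{1,\frac{2\beta-1}{d-1}\Big\},$$
with $\gamma=1$ if $d=1$. With probability at least $1-\delta$, the samples are dense in all of $C$, and
$$f(\tilde x_t)-f^*=\mathcal O\Big(t^{-\frac{\alpha\gamma}{2\nu+d}}+t^{-\frac{\nu}{2\nu+d}}\log t\Big).$$

*Proof.* Work on $\mathcal A$, at the time $t'$ of Proposition 4.2(c), with cells of side $b=b_{j+1}$ and $j$ large. Let $E$ be the union of the cells of $C$ that are not full. Its volume is at most $1/4$. Put $u=\mu_{t'}-g$, with $g$ from (4.6). By Lemma 2.4,
$$\mathcal E_{t'}(u)=\mathcal O(b^{2\beta-2s}).$$

Each cell of $E$ contains a point where $\mu_{t'}>L/2$. We may assume $c_L\ge4$ and $|g|\le Y$ on $C$, so $u\ge\sigma$ at that point. Suppose the cell shares a face with a full cell $Q$. It then lies in the concentric cube $3Q$.

The seminorm $|\cdot|_{3Q}$ controls a function up to a polynomial of bounded degree, and that polynomial is controlled by its restriction to $Q$. With Lemma 3.2(c), this gives
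$$\sigma^2\le\sup_{3Q}u^2\lesssim b^{2\nu}\big(|u|_{3Q}^2+\|u\|_Q^2\big)\lesssim b^{2\nu}\big(|u|_{3Q}^2+\mathcal E_{t',Q}(u)\big).$$
The cubes $3Q$ have bounded overlap. Summing shows that only $\mathcal O(b^{2\beta-d})$ faces separate full cells from cells of $E$.

If $d=1$, this number is eventually zero, so $E$ is empty. If $d\ge2$, the perimeter of $E$ inside $C$ is $\mathcal O(b^{2\beta-1})$. The relative isoperimetric inequality in the cube gives
$$\operatorname{vol}(E)^{(d-1)/d}=\mathcal O(b^{2\beta-1}).$$
Every point of $C$ is therefore within distance $\mathcal O(b^\gamma)$ of a full cell. Full cells remain full, so the samples are dense and Lemma 4.5 applies with $h_t=t^{-\gamma/(2s)}$. ∎

### 4.4. Arbitrary initial designs on an interval

**Theorem 4.7.** Let $d=1$ and $\nu=n-1/2$ for an integer $n\ge1$. For every initial design and every continuous $f$, almost surely,
$$\sup_C\sigma_t\lesssim t^{-\frac{\nu}{2\nu+1}}\quad\text{for all large }t,$$
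and
$$f(\tilde x_t)-f^*=\mathcal O\Big(\varpi\big(t^{-\frac1{2\nu+1}}\big)+t^{-\frac{\nu}{2\nu+1}}\log t\Big).$$

*Proof.* Here $s=n$, and the norm is local: $\|u\|^2=\sum_{l\le n}a_l\int(u^{(l)})^2$ with $a_l>0$. Put
$$\eta_t=\min_{i\le t+1}\sigma_{i-1}(x_i).$$
Lemma 2.2(b) gives $\eta_t^2\lesssim t^{-\nu/n}$. We first prove, for all $x\in C$ and $t\ge2$,
$$\sum_{i\le t}|k_t(x_i,x)|\lesssim\sqrt{\log t}\;\sigma_t(x)/\eta_t.\tag{4.7}$$

**Step 1: counts at the finest scale.** Choose a dyadic $b$ with $b^{2\nu}$ comparable to a small constant times $\eta_t^2$. Consider a cell of length $b$ with $N$ samples and kernel matrix $K'$. Conditioning on $n$ exact values in the cell splits $k$ into a kernel of rank $n$ and a remainder. By Rolle's theorem, the remainder has diagonal $\lesssim b^{2\nu}$ on the cell. Hence
$$N\eta_t^2\lesssim\log\det(I+\sigma^{-2}K')\lesssim\log t+Nb^{2\nu}.$$
The first inequality holds because discarding samples outside the cell increases conditional variances. It follows that $N\lesssim\eta_t^{-2}\log t$.

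**Step 2: a large block controls all derivatives.** Let $S$ be a block of $N_*=\lceil c_3\eta_t^{-2}\log t\rceil$ spatially consecutive samples. Let its convex hull be $I$, of length $h$. Write $\mathcal E_S(u)$ for the part of $\mathcal E_t(u)$ coming from integration over $I$ and from the samples in $S$.

Call a dyadic interval of length $a\in[b,1]$ *heavy* if it contains at least $a^{-2\nu}$ samples of $S$. Each sample lies in a heavy interval of length $b$ or in a non-heavy child of a heavy interval. If there were at most $2n$ heavy intervals of each length, Step 1 would give
$$N_*\lesssim\eta_t^{-2}\log t+\sum_{a\ge b}a^{-2\nu}\lesssim\eta_t^{-2}\log t,$$
where the sum is over dyadic lengths. This is false for large $c_3$.

So for some $a\le h$, there are $n$ heavy intervals of length $a$ at mutual distance at least $a$. Each contains a sample where $|u|\le\sigma a^\nu\mathcal E_S(u)^{1/2}$. For each $l<n$, divided differences give a point of $I$ where $|u^{(l)}|\lesssim a^{\nu-l}\mathcal E_S(u)^{1/2}$. Integrating successively from $u^{(n)}$ yields
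$$\sup_I|u^{(l)}|\lesssim h^{\nu-l}\mathcal E_S(u)^{1/2}\qquad(l<n).\tag{4.8}$$

**Step 3: geometric decay across blocks.** This step adapts the classical decay argument for splines; compare [5]. The function $u=k_t(\cdot,x)$ has $\mathcal E_t(u)=\sigma_t^2(x)$. It minimizes $\mathcal E_t$ among functions with the same value at $x$.

Divide the samples to the right of $x$ into consecutive blocks of size $N_*$, the last possibly incomplete. Let $W_l$ be the energy of $u$ from the start of block $l$ onward. For a complete block, multiply $u$ by a smooth cutoff that falls from one to zero across its hull. Minimality and (4.8) give
$$W_l\lesssim W_l-W_{l+1}.$$
Thus $W_l$ decays geometrically, and the same holds to the left of $x$. The Cauchy–Schwarz inequality within each block proves (4.7).

**Step 4: exploration.** Choose $g\in H$ with $\sup_C|f-g|\le\varepsilon$. By (2.2), (4.7) and Lemma 2.3(b), almost surely, for all large $t$,
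$$|\mu_t(x)-g(x)|\lesssim\Big(\|g\|+t^{1/(4n)}+\varepsilon\sqrt{\log t}/\eta_t\Big)\sigma_t(x).$$
We have $t^{1/(4n)}\eta_t\lesssim1$. Also, $L_t:=-y_t^+\ge\sigma\sqrt{\log t}$ eventually, almost surely. For a small fixed $\varepsilon$ and all large $t$, it follows that
$$|\mu_t(x)|\le\frac{L_t}{4}\Big(1+\frac{\sigma_t(x)}{\eta_t}\Big)\qquad(x\in C).$$

Consider such a time at which $\sigma_t(x_{t+1})=\eta_t$. The ratio $(\mu_t+L_t)/\sigma_t$ is at least $L_t/(2\eta_t)$ at $x_{t+1}$. It is smaller than this at any point with $\sigma_t>5\eta_t$, and by (2.3) such a point would have larger EI. Hence $\sup_C\sigma_t\le5\eta_t$.

These times occur infinitely often, because $\eta_t\to0$. Between them, $\eta_t$ is constant and $\sigma_t$ does not increase. This proves the variance bound. By Lemma 3.2(b), all cells of $C$ of a suitable side $\asymp t^{-1/(2n)}$ are full, and Lemma 4.5 completes the proof. ∎

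## 5. Conclusions

Noisy GP-EI with a fixed Matérn kernel does not need the objective to come from its prior or its RKHS. After one finite initial grid, boundedness sustains exploration, continuity gives convergence on an inner box, and Hölder smoothness gives a rate.

The results have the following limits. The sufficient grid size is exponential in $M^2$, because the noise must push the incumbent well below the range of $f$. For $d\ge2$, we have not determined whether the grid can be dropped, or whether boundary minimizers are found when $\alpha$ or $\nu$ is at most $1/2$. We do not claim that the rate in Theorem 4.6 is sharp. The proofs use positive noise and finite kernel smoothness, so they do not address exact observations or the squared exponential kernel.
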